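# Finite and Exact Reweighting for Box-Constrained $\ell_0$ Bregman-Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box-constrained $\ell_0$ Bregman relaxation (B-rex) of Essafri, Calatroni and Soubies replaces an $\ell_0$-regularized problem by a continuous one with the same global minimizers and no new local ones. The algorithms proposed for it are only known to reach critical points, which need not be local minimizers of the original problem. We show that the freedom in the generating functions closes this gap. We give these functions an arbitrarily small random perturbation, which leaves the $\ell_0$ problem unchanged and the relaxation exact. Then iteratively reweighted $\ell_1$ almost surely stops after finitely many reweightings, at a local minimizer of the $\ell_0$ problem. This holds for every matrix, observation and starting point, with least-squares, logistic and Kullback–Leibler data terms. No damping, generic data or Kurdyka–Łojasiewicz inequality is needed. We also treat forward-backward splitting. For least squares, we prove that a fixed generator can fail, but that the usual quadratic one succeeds on almost every instance.

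## I. Introduction

For a matrix $A\in\mathbb R^{M\times N}$ and observations $y\in\mathbb R^M$, we study the problem

$$
\min_{x\in[l,u]^N} J_0(x):=\Phi(x)+\lambda_0\|x\|_0,\qquad \Phi(x):=F_y(Ax)+\frac{\lambda_2}{2}\|x\|^2, \tag{1}
$$

where $F_y\ge0$, $\lambda_0>0$, $\lambda_2\ge0$, $0<u<\infty$ and $l\in\{0,-u\}$. We impose the following structure on the smooth part.

**Assumption 1.** We have $\Phi(x)=G(Dx)+\langle c,x\rangle$ for a matrix $D$, a vector $c$, and a function $G$ that is $C^2$ with positive definite Hessian on an open convex set containing $D[l,u]^N$.

For least squares and logistic regression, take $D=A$. For the Kullback–Leibler divergence with positive background, $A\ge0$ and $l=0$, keep the rows of $A$ for which $y_m>0$. If $\lambda_2>0$, append an identity block to $D$. No rank condition is placed on $A$.

Essafri, Calatroni and Soubies [1] associate with (1) a continuous relaxation $J_\Psi$, built from convex generating functions $\Psi=(\psi_n)$. Under a curvature condition, it has the same global minimizers as $J_0$, and its local minimizers are local minimizers of $J_0$. They minimize it by iteratively reweighted $\ell_1$ (IRL1) and forward-backward splitting (FBS), started at zero. These methods come with convergence to a *critical point*, about which the exactness theorem says nothing.

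The curvature condition is an inequality, so each instance of (1) has an infinite-dimensional family of exact relaxations. This suggests a question: *can the generating functions be chosen so that the unmodified algorithms return local minimizers of $J_0$?*

### A. Related Works

B-rex was introduced in [2] as an extension of the CEL0 penalty [3]. The gap between critical points and local minimizers was already recognized in [3]. There it is closed by an outer loop, which zeroes an offending coordinate and restarts the solver. Under restricted strong convexity, [4] gives conditions for a sparse critical point of B-rex to be globally optimal.

The general convergence results for FBS [5] and IRL1 [6] rely on the Kurdyka–Łojasiewicz inequality and yield critical points. Finite termination is known for polyhedral difference-of-convex programs [7], whereas B-rex is strictly concave near the origin on each side. Termination in two steps holds with high probability under statistical assumptions and from a good initial estimate [8].

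The closest works concern saddle avoidance. Gradient descent avoids strict saddles from almost every starting point [9]. Davis and Drusvyatskiy [10] extend this to proximal methods, and Bai, Hu, Wang and Yang [11] to reweighted methods. Their results for proximal gradient and reweighting use damped iterations, a random starting point, and a strict saddle hypothesis. In [10] that hypothesis is justified by a generic linear perturbation of the objective. These results do not cover a prescribed instance started at zero. Moreover, undamped thresholding can collapse an open set of starting points to a single point, so a random start can be forgotten after one step.

We use several classical ideas. Perturbing a system near one point of an orbit goes back to Smale [12], and testing negligibility along finite-dimensional families is the idea of prevalence [13]. Lemma 8 below is a Chetaev-type instability criterion. The specific difficulty here is that admissible perturbations are separable and cannot act where the penalty is flat. They suffice because the exactness inequality of [1] is precisely the transversality condition that the argument needs.

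### B. Contributions and Outline

Section II shows that no generator close to the exactness threshold works for all observations, even with $N=2$. Section III constructs a random generator. Section IV contains the main result, Theorem 4: on every instance, IRL1 is almost surely finite and returns a local minimizer of $J_0$. Theorem 5 is a counterpart for FBS, under additional conditions. Section V treats the quadratic generator of [1] on almost every least-squares instance. Longer proofs are collected in the Appendix.

### C. Notations

We write $[N]=\{1,\dots,N\}$, $a_n$ for the columns of $A$, and $e_n$ for the standard basis vectors. Subscripts by index sets select coordinates or columns. Absolute values, inequalities and the product $\odot$ are entrywise. The constant $L$ is a Lipschitz constant of $\nabla\Phi$ on the box. A map $h$ is *strictly differentiable* at $z$, with derivative $H$, if the Lipschitz constant of $v\mapsto h(v)-Hv$ on the ball of radius $r$ around $z$ tends to zero with $r$.

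## II. Box-Constrained B-rex and Its Critical Points

Let each $\psi_n$ be even, $C^2$ and strongly convex, with $\psi_n(0)=0$. Define $\alpha_n>0$, $\eta_n$ and $\kappa_n$ by

$$
\alpha_n\psi_n'(\alpha_n)-\psi_n(\alpha_n)=\lambda_0,\qquad \eta_n=\min\{\alpha_n,u\},\qquad \kappa_n=\min_{0<t\le u}\frac{\lambda_0+\psi_n(t)}{t}.
$$

The last minimum is attained at $\eta_n$. By [1, Proposition 1], the relaxed criterion is

$$
J_\Psi(x)=\Phi(x)+\sum_{n=1}^N\int_0^{|x_n|}\omega_n(t)\,dt,\qquad \omega_n(t)=\big(\kappa_n-\psi_n'(t)\big)_+ .
$$

On $[0,u]$, the weight $\omega_n(t)$ is positive exactly when $t<\alpha_n$, and it is strictly decreasing there. We call the box *tight* if $u<\alpha_n$ for all $n$. This is the case in which the penalty of [1] differs from that of [2] in every coordinate. By [1, Theorem 2], the relaxation is exact if

$$
\partial^2_{nn}\Phi(x)<\psi_n''(x_n)\qquad\text{for all }x\in[l,u]^N,\ n\in[N]. \tag{2}
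$$

For $w\ge0$, let $\mathcal S(w)$ be the set of minimizers of $\Phi(x)+\langle w,|x|\rangle$ over the box. If $x\in\mathcal S(w)$ and $x_n\ne0$, then

$$
-\operatorname{sign}(x_n)\,\partial_n\Phi(x)\ge w_n,\qquad\text{with equality if }|x_n|<u. \tag{3}
$$

A point $x$ is *critical* for $J_\Psi$ if $x\in\mathcal S(\omega(|x|))$, which is the usual first-order condition. It is *fractional* if $0<|x_n|<\eta_n$ for some $n$.

**Proposition 1.** *A critical point of $J_\Psi$ is a local minimizer of $J_0$ if and only if it is not fractional.*

*Proof.* At a fractional coordinate, (3) gives $\partial_n\Phi\neq0$, so $J_0$ can be decreased without changing the support. If there is no such coordinate, (3) shows that $x$ minimizes $\Phi$ among feasible vectors that vanish outside its support. Near $x$, enlarging the support costs at least $\lambda_0$ and changes $\Phi$ by less. ∎

IRL1 is the iteration

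$$
w^k=\omega(|x^k|),\qquad x^{k+1}\in\mathcal S(w^k). \tag{4}
$$

It *stops* when $x^k\in\mathcal S(w^k)$, and we then set $x^{k+1}=x^k$. The next result shows that it can fail, and that a fixed adjustment of the generator near the threshold (2) does not help.

**Proposition 2 (Failure of fixed generators).** *Let $\Phi(x)=\frac12\|Ax-y\|^2$, where $A\in\mathbb R^{2\times2}$ has unit columns with inner product $0.9$. For every $\lambda_0$, every box and every $\Psi$ with $1\le\psi_n''\le1.1$, there is a $y$ for which IRL1, started at zero, never stops and converges to a fractional point.*

*Proof.* See Appendix A. ∎

## III. Random Generating Functions

Start from even convex $C^2$ functions $\psi_n^0$, vanishing at zero, that satisfy (2) with $\le$ in place of $<$. The quadratic generators used in [1] qualify.

Enumerate as $(\Delta_j)_{j\ge1}$ the nondegenerate compact intervals of $(0,\infty)$ with rational endpoints. Let $\Delta_j'$ be the open middle third of $\Delta_j$. Choose a smooth function $b_j$ supported in $\Delta_j$, with $\|b_j\|_{C^3}\le2^{-j}$, whose derivative is a nonzero constant on $\Delta_j'$. For $\varepsilon>0$, set

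$$
\psi_n(t)=\psi_n^0(t)+\varepsilon\Big(\xi_{n,0}\frac{t^2}{2}+\sum_{j\ge1}\xi_{n,j}\,b_j(|t|)\Big). \tag{5}
$$

All coefficients are independent. The $\xi_{n,0}$ are uniform on $[2,3]$, and the others are uniform on $[-1,1]$. They are drawn once, before the algorithm starts.

Since $\varepsilon\le\psi_n''-(\psi_n^0)''\le4\varepsilon$, every realization is an exact relaxation of the same problem (1). The functions $\psi_n''$ have a common modulus of continuity on $[0,u]$. We need two further properties.

**(R1)** Suppose that $\Delta_j\subset(0,\eta_n)$, and vary $\xi_{n,j}$ alone. Then $\psi_n$ is unchanged near $\eta_n$ and $\alpha_n$, so $\alpha_n,\eta_n,\kappa_n$ do not move. The weight $\omega_n$ is unchanged outside $\Delta_j$. On $\Delta_j'$ it is shifted by a nonzero constant times the change in $\xi_{n,j}$.

**(R2)** The variable $\alpha_n$ has a density, and $\omega_n(0)$ and $\omega_n(u)$ have no atom in $(0,\infty)$. To see this, fix all coefficients except $\xi_{n,0}$. The equation defining $\alpha_n$ expresses $\xi_{n,0}$ as a $C^1$ function of $\alpha_n$. Next, $\omega_n(0)=\kappa_n$ is strictly increasing in $\xi_{n,0}$. Finally, $\omega_n(u)=u^{-1}(\lambda_0+\psi_n(u)-u\psi_n'(u))_+$ is strictly decreasing in $\xi_{n,0}$ while it is positive.

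To describe the critical points, we eliminate the coordinates on which the penalty is flat. A *pattern* $\pi$ consists of a partition $[N]=C\cup E\cup P$, feasible signs $s\in\{\pm1\}^C$, and values $x_E\in\{l,0,u\}^E$. The pattern of a point $x$ has

$$
C=\{n:0<|x_n|<\eta_n\},\qquad P=\{n:|x_n|\ge\alpha_n\},
$$

together with the signs of $x_C$ and the values $x_E$.

For $z\in(0,u)^C$, minimize $\Phi$ over $x_P\in[l,u]^P$, with $x_C=s\odot z$ and $x_E$ fixed. Denote the minimum by $\phi_\pi(z)$ and the set of minimizing vectors by $\mathcal M_\pi(z)$. These objects do not depend on $\Psi$. By strict convexity of $G$, both $Dx$ and $\langle c,x\rangle$ are constant on $\mathcal M_\pi(z)$. Hence so is $\nabla\Phi(x)=:g_\pi(z)$.

The function $\phi_\pi$ is differentiable (Lemma 7). A *root* of $\pi$ is a vector $z\in\prod_{n\in C}(0,\eta_n)$ such that

$$
\nabla\phi_\pi(z)+\omega_C(z)=0. \tag{6}
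$$

If $C=\emptyset$, the empty vector is the only root. If $x$ is critical with pattern $\pi$, then $z=|x_C|$ is a root and $x\in\mathcal M_\pi(z)$.

**Proposition 3 (Nondegeneracy).** *Almost surely, every pattern $\pi$ has countably many roots, and each root $z$ has the following properties.*

1. *The map $\nabla\phi_\pi$ is strictly differentiable at $z$, with derivative $H$. The matrix $\Gamma-H$ is invertible, where $\Gamma=\operatorname{diag}(\psi_n''(z_n))_{n\in C}$.*
2. *If $n\in E$ and $\omega_n(|x_n|)>0$, then $|g_\pi(z)_n|\ne\omega_n(|x_n|)$.*
3. *Let $\emptyset\ne I\subseteq P$. If some $x\in\mathcal M_\pi(z)$ satisfies $|x_I|\le\alpha_I$, then some $x'\in\mathcal M_\pi(z)$ satisfies $|x'_I|<\alpha_I$.*

*Proof.* See Appendix B. ∎

## IV. Minimizing $J_\Psi$

### A. Iteratively Reweighted $\ell_1$

When $D$ is not injective, the subproblem in (4) may have several solutions. We allow any fixed Borel rule that selects one from the history $(x^0,w^0,\dots,x^k,w^k)$.

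**Theorem 4 (Finite and exact reweighting).** *Fix any instance of (1) satisfying Assumption 1, any $x^0\in[l,u]^N$, any selection rule and any $\varepsilon>0$. Draw $\Psi$ from (5). Almost surely, IRL1 stops after finitely many reweightings at a point $\hat x$ that is a local minimizer of $J_0$ and satisfies $J_\Psi(\hat x)=J_0(\hat x)$.*

*If the box is tight or $D$ is injective, then $\hat x$ is also a strict local minimizer of $J_\Psi$.*

*Proof.* See Appendix C. ∎

The proof considers an orbit converging to a fractional point. One of its fractional coordinates passes through a value that it visits only once. Changing the generator near that value gives the orbit a single kick in the direction $e_n$ and leaves the later iteration map unchanged along the orbit. By (2), $e_n$ is a direction of negative curvature. Consequently, at most one size of kick is compatible with staying near that point and converging to it.

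### B. Forward-Backward Splitting

FBS computes $p^k=x^k-\rho\nabla\Phi(x^k)$ and obtains $x^{k+1}$ by applying to $p^k$ the proximal operator of $\rho(J_\Psi-\Phi)$ on the box. We assume

$$
\rho L<1,\qquad \rho\big((\psi_n^0)''+4\varepsilon\big)<1\ \text{ on }[0,u]\text{ for all }n. \tag{7}
$$

The second condition makes the proximal problem strictly convex.

**Theorem 5.** *Fix an instance satisfying Assumption 1, a point $x^0\in[l,u]^N$ and a step $\rho>0$ satisfying (7). Draw $\Psi$ from (5). Almost surely, the following statements hold.*

1. *If the box is tight, FBS converges to a strict local minimizer of $J_\Psi$, which is a local minimizer of $J_0$.*
2. *If $D$ is injective, FBS converges to a point $\bar x$. The conclusion of item 1 holds unless $|\bar x_n|=u$ and $\partial_n\Phi(\bar x)=0$ for some $n$.*

*Proof.* See Appendix D. ∎

The exception in item 2 cannot occur when the bound is inactive, for instance when $\lambda_2u^2/2>J_0(x^0)$. We do not know whether it can be removed in general.

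## V. Least Squares with Quadratic Generators

We now take $\Phi(x)=\frac12\|Ax-y\|^2$ and $\psi_n(t)=\frac12\|a_n\|^2t^2$, as in the least-squares experiments of [1]. Proposition 2 shows that bad instances exist. We prove that they form a null set, with the starting point held fixed.

Call coordinate $n$ *free* if $0<|x_n|<u$, and call $x$ *basic* if it has at most $M$ free coordinates. Every set $\mathcal S(w)$ contains a basic point. Indeed, if a solution has more than $M$ free coordinates, one can move along the kernel of their columns, at constant cost, until one of them is no longer free. In particular, a unique solution is basic.

**Theorem 6.** *Let $M\ge2$, and fix $\lambda_0$, the box and a feasible $x^0$.*

1. *For almost every $(A,y)$, every run of IRL1 that selects basic solutions stops after finitely many reweightings at a local minimizer of $J_0$.*
2. *For almost every $(A,y,\rho)$ with $0<\rho\|A\|^2<1$, FBS converges to a local minimizer of $J_0$.*

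*Proof.* See Appendix E. ∎

For each fixed $\lambda_0$, this applies to the Gaussian data model of [1], for any correlation below one and any positive noise level. On such data, the correction step of [3] is almost surely never triggered.

## VI. Conclusion

The generating functions of B-rex can be chosen so that exactness extends from the relaxation to the algorithm that minimizes it. One small random perturbation makes IRL1 finite and exact on any given instance. For least squares, randomness in the data has the same effect without any perturbation.

These results assume exact solutions of the subproblems and a constant step for FBS. They give no bound on the number of reweightings. It remains open whether Theorem 6 extends to logistic and Kullback–Leibler data terms.

## Appendix

### A. Proof of Proposition 2

Let $Q=A^TA$, and fix $0<\delta<\min\{\eta_1,\eta_2\}$. For $\bar x\ge0$ with $\bar x_1+\bar x_2=\delta$, define

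$$
d^0=\bar x,\qquad Qd^{k+1}=\psi'(\bar x)-\psi'(\bar x-d^k).
$$

The right-hand side equals $\Gamma_kd^k$, where $\Gamma_k$ is diagonal with entries in $[1,1.1]$. Write $\sigma_k=d^k_1+d^k_2$. If $d^k>0$, then $0<\sigma_{k+1}\le\frac{11}{19}\sigma_k$.

Let $O_i$ be the set of $\bar x$ for which $d^k>0$ fails at some time, with $d^k_i\le0$ at the first such time. These two sets are disjoint, since $\sigma_k>0$ at that time. They are relatively open, because $d^k$ depends continuously on $\bar x$, and because $d_i^k=0<\sigma_k$ implies $d_i^{k+1}<0$. Each contains an endpoint of the segment. By connectedness, some $\bar x$ has $d^k>0$ for all $k$.

For this $\bar x$, the ratio of the entries of $Qd^{k+1}$ lies in $[0.9,1/0.9]$. Hence $0.45\,\sigma_k\le d_i^k\le0.55\,\sigma_k$. For $k\ge1$ this gives

$$
d^k_i\le0.55\cdot\tfrac{11}{19}\,\delta<0.45\,\delta\le\bar x_i .
$$

Thus $x^k=\bar x-d^k$ starts at zero, satisfies $0<x^k<\bar x$ afterwards, and converges to $\bar x$. Choose $y$ with $A^Ty=Q\bar x+\omega(\bar x)$. Then $\nabla\Phi(x^{k+1})+\omega(x^k)=0$, so $(x^k)$ is the unique IRL1 sequence. ∎

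### B. Proof of Proposition 3

We use three standard facts on Lipschitz maps [14]. They are differentiable almost everywhere. Two such maps have equal derivatives almost everywhere on the set where they agree. Between spaces of equal dimension, such a map sends null sets, and the set where its derivative is singular, to null sets. All events below are Borel sets or projections of Borel sets, so Fubini's theorem applies.

**Lemma 7.** *The function $\phi_\pi$ is convex, and its gradient $s\odot g_\pi(z)_C$ is $L$-Lipschitz. This gradient is strictly differentiable at almost every $z$. Wherever it is, its derivative $H$ is symmetric positive semidefinite and satisfies $H_{nn}\le(\psi_n^0)''(z_n)$.*

*Proof.* Partial minimization preserves convexity. Also, $\phi_\pi-\frac L2\|\cdot\|^2$ is an infimum of concave functions. Hence $\nabla\phi_\pi$ exists and is $L$-Lipschitz. For $x\in\mathcal M_\pi(z)$ and small $h$ supported in $C$, we have $\phi_\pi(z+h)\le\Phi(x+s\odot h)$, with equality at $h=0$. This gives the gradient formula and the bound on $H_{nn}$.

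Take an extreme point $x$ of $\mathcal M_\pi(z)$, and let $I=\{n\in P:l<x_n<u\}$. Then $\nabla_I\Phi(x)=0$. Moreover, $D_I$ is injective. Otherwise, a nonzero $h$ supported in $I$ with $Dh=0$ would satisfy $\langle c,h\rangle=\langle\nabla\Phi(x),h\rangle=0$, and $x\pm th$ would lie in $\mathcal M_\pi(z)$ for small $t$.

Now fix $I\subseteq P$ with $D_I$ injective, and fix values in $\{l,u\}$ on $P\setminus I$. Let $\Omega$ be the set of $z$ for which some $x\in\mathcal M_\pi(z)$ has these values and satisfies $\nabla_I\Phi(x)=0$. These finitely many sets are relatively closed, and they cover $(0,u)^C$. The equation $\nabla_I\Phi=0$ has at most one solution $x_I$, and its Jacobian is invertible. By the implicit function theorem, $\nabla\phi_\pi$ agrees on $\Omega$ with a map $h_\Omega$ that is $C^1$ on a neighborhood of $\Omega$.

At almost every $z$, the Hessian $H$ of $\phi_\pi$ exists and equals the derivative of $h_\Omega$ for every $\Omega$ containing $z$. A small ball around such a $z$ meets no other set $\Omega$. On this ball, the almost everywhere defined Hessian is therefore uniformly close to $H$. This proves strict differentiability. ∎

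*Item 1.* For any root $z$ there are indices $j_n$, $n\in C$, with $z_n\in\Delta'_{j_n}$ and $\Delta_{j_n}\subset(0,\eta_n)$. Fix such indices, and freeze all coefficients except the $\xi_{n,j_n}$. By (R1), equation (6) on $\prod_n\Delta'_{j_n}$ has the form

$$
R(z)=(c_n\xi_{n,j_n})_{n\in C},\qquad c_n\neq0,
$$

where $R$ is a fixed Lipschitz map. Its derivative, where it exists, is $H-\Gamma$. By Lemma 7 and the facts above, the points where item 1 fails have a null image under $R$. A countable union over patterns and indices proves item 1. The roots are then isolated, hence countable.

*Items 2 and 3.* The roots of $\pi$ depend only on $(\psi_n)_{n\in C}$. Condition on these functions. Item 2 follows from (R2) and independence. For each root, the set

$$
\{v\in\mathbb R^I:\ v\ge|x_I|\text{ for some }x\in\mathcal M_\pi(z)\}
$$

is convex, so its boundary is null. The vector $\alpha_I$ has a density and almost surely avoids that boundary. If it belongs to the set, it is therefore an interior point, which is item 3. ∎

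### C. Proof of Theorem 4

**Lemma 8.** *Let $U\succeq0$ and $V\succ0$ be symmetric, with $V-U$ invertible. Put $q(d)=\langle d,(V-U)d\rangle$. There is $\theta>0$ such that*

$$
\|Ud'-Vd\|\le\theta(\|d\|+\|d'\|)\quad\Longrightarrow\quad q(d')\ge q(d).
$$

*Proof.* A change of variables reduces to $V=\mathrm{Id}$. For $\theta\le1/2$, the hypothesis gives $\|d\|=O(\|d'\|)$, and hence $d=Ud'+O(\theta\|d'\|)$. Therefore

$$
q(d')-q(d)=\langle d',(\mathrm{Id}-U)^2(\mathrm{Id}+U)d'\rangle+O(\theta\|d'\|^2).
$$

The matrix in this expression is positive definite. ∎

We work on the event of Proposition 3.

**Step 1: the weights converge.** Let $x\in\mathcal S(w)$ and $x'\in\mathcal S(w')$. Adding their optimality conditions gives

$$
\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle\le-\langle w-w',|x|-|x'|\rangle. \tag{8}
$$

If the right-hand side vanishes, then $Dx=Dx'$, and so $\nabla\Phi(x)=\nabla\Phi(x')$.

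Let $\bar\gamma$ be a common Lipschitz constant of the nonincreasing functions $\omega_n$. Optimality of $x^{k+1}$ gives

$$
J_\Psi(x^k)-J_\Psi(x^{k+1})\ge\sum_n\int_{|x^k_n|}^{|x_n^{k+1}|}\big(w_n^k-\omega_n(t)\big)\,dt\ge\frac{\|w^{k+1}-w^k\|^2}{2\bar\gamma}.
$$

Thus $w^{k+1}-w^k\to0$. It follows that every cluster point of $(x^k)$ is critical, and that the cluster set of $(w^k)$ is connected. This set is also countable, because the weights of a critical point are determined by its pattern and root. Hence $w^k\to\bar w$.

By (8), all cluster points of $(x^k)$ have the same gradient $g$. If $\bar w_n>0$, then $\bar w_n$ determines $|x_n|$, and $g_n$ determines its sign through (3). So all cluster points share a pattern $\pi$ and a root $\bar z$, and they all lie in $\mathcal M_\pi(\bar z)$.

**Step 2: the pattern is reached in finite time.** Let $n\in E$. If $x_n^k$ were not eventually equal to its limit, then $0<|x_n^{k+1}|<u$ would hold infinitely often. By (3), this would give $|g_n|=\bar w_n$, contradicting item 2 of Proposition 3.

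Next suppose that $\{n\in P:w_n^k>0\}$ equals a fixed nonempty set $I$ for infinitely many $k$. Along a subsequence of these indices, $x^k\to x$ and $x^{k+1}\to x^+$, with both limits in $\mathcal M_\pi(\bar z)$. We have $|x_I|\le\alpha_I\le|x_I^+|$. Item 3 provides $x'\in\mathcal M_\pi(\bar z)$ with $|x'_I|<\alpha_I$.

The vector $d=(x'-x^+)/2$ is supported in $P$, and $Dd=0$ and $\langle c,d\rangle=0$. Wherever $d_n\ne0$, the number $x_n^++d_n$ lies in $(l,u)$. So, far along the subsequence, $x^{k+1}+d$ is feasible and has the same value of $\Phi$ as $x^{k+1}$. Its absolute values are strictly smaller on $I$, and $w^k$ vanishes on $P\setminus I$. This contradicts $x^{k+1}\in\mathcal S(w^k)$.

Hence there is $k_0$ such that $x^k$ has pattern $\pi$ for all $k\ge k_0$. With $z^k=|x_C^k|$, we have

$$
\nabla\phi_\pi(z^{k+1})=-\omega_C(z^k)\quad(k\ge k_0),\qquad z^k\to\bar z. \tag{9}
$$

**Step 3: varying one coefficient.** An *$(n,j)$-line* is a family of generators obtained by varying $\xi_{n,j}$ and freezing all other coefficients. An event that meets every $(n,j)$-line in a countable set has probability zero.

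Let $\mathcal A(n,j,T)$ be the event

$$
\Delta_j\subset(0,\eta_n),\qquad |x_n^k|\notin\Delta_j\ \ (k<T),\qquad |x_n^T|\in\Delta_j' .
$$

By (R1) and induction on $k$, we obtain the following property.

**(L)** Two distinct points of an $(n,j)$-line that lie in $\mathcal A(n,j,T)$ produce the same iterates $x^0,\dots,x^T$. Their weights $w^T$ differ by a nonzero multiple of $e_n$.

Call a time $T$ *fresh for $n$* if $|x_n^T|$ lies in $(0,\eta_n)$ and differs from all earlier values $|x_n^k|$. In that case $\mathcal A(n,j,T)$ holds for some $j$.

**Step 4: almost surely, $C$ is empty.**

*(a) Freshness propagates.* We claim that, almost surely, if $T$ is fresh for $n$ and $0<|x_n^{T+1}|<\eta_n$, then $T+1$ is fresh for $n$.

Fix $k\le T$. Suppose that two points of a line, both in $\mathcal A(n,j,T)$, satisfy $|x_n^{T+1}|=|x_n^k|\in(0,u)$. By (L), the right-hand side of (8) vanishes for their two iterates $x^{T+1}$. These iterates thus have the same gradient. By (3), the two weights $w_n^T$ coincide, which contradicts (L). A countable union over $n,j,k,T$ proves the claim.

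*(b) The orbit does not land on its limit.* Suppose that $C\ne\emptyset$ and $z^k=\bar z$ for all large $k$. For $m\in C$, let $T_m$ be the first time at which $|x_m^k|=\bar z_m$. Choose $n\in C$ for which $T=T_n$ is largest. This time is fresh for $n$, so $\mathcal A(n,j,T)$ holds for some $j$. Equation (6) gives

$$
\partial_n\phi_\pi\big((|x_m^{T_m}|)_{m\in C}\big)+w_n^T=0. \tag{10}
$$

Fix $\pi,n,j$ and the times $T_m$. On a line, within $\mathcal A(n,j,T)$, the first term is constant and the second is injective, by (L). So (10) holds at no more than one point. A countable union shows that this case has probability zero.

*(c) The orbit does not approach its limit without landing.* In the remaining case with $C\ne\emptyset$, some coordinate $z_n^k$ takes infinitely many values. It therefore has a fresh time after $k_0$. By (a), all later times are fresh for $n$.

Consequently, for all large $T$, the value $z_n^T$ is visited exactly once and differs from $\bar z_n$. We can then choose $j$ so that $\mathcal A(n,j,T)$ holds and

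$$
\bar z_n\notin\Delta_j,\qquad z_n^k\notin\Delta_j\quad(k>T). \tag{11}
$$

Let $H$ and $\Gamma$ be the matrices of Proposition 3 at $\bar z$. Take $\theta$ from Lemma 8, with $U=H$ and $V=\Gamma$. Choose $r>0$ such that

$$
z\mapsto\nabla\phi_\pi(z)-Hz\qquad\text{and}\qquad z\mapsto\psi_C'(z)-\Gamma z
$$

are $\theta$-Lipschitz on the ball of radius $r$ around $\bar z$. Because the $\psi_n''$ have a common modulus of continuity, $r$ can be taken to be a Borel function of $(\pi,\bar z,\Gamma)$ alone. Take $T\ge k_0$ so large that $z^k$ stays in this ball for $k\ge T$, and then choose $j$ as above.

For fixed $(\pi,n,j,T)$, consider the event that all these conditions hold. It suffices to show that this event meets each $(n,j)$-line in a countable set. Along a line, the nondegenerate roots with $\bar z_n\notin\Delta_j$ form a fixed countable set, and their matrices $H,\Gamma$ are fixed. We show that each such root is the limit for at most one point of the line in the event.

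Suppose that two points lead to the same $\bar z$, and mark the second orbit by a tilde. Set

$$
d^T=-\Gamma^{-1}(w_C^T-\tilde w_C^T),\qquad d^k=z^k-\tilde z^k\quad(k>T).
$$

By (11), the two weight functions agree at every value visited by either orbit after time $T$. Subtracting the two recursions (9) therefore gives

$$
\|Hd^{k+1}-\Gamma d^k\|\le\theta(\|d^k\|+\|d^{k+1}\|)\qquad(k\ge T).
$$

By (L), $d^T$ is a nonzero multiple of $e_n$. Lemmas 7 and 8 now yield

$$
q(d^k)\ge q(d^T)=(\Gamma_{nn}-H_{nn})\|d^T\|^2\ge\varepsilon\|d^T\|^2>0 .
$$

This contradicts $d^k\to0$.

**Step 5: conclusion.** Since $C=\emptyset$, we have $w^k=\bar w$ for $k\ge k_0$. Thus $\hat x=x^{k_0+1}$ is critical and the algorithm stops. The point $\hat x$ is not fractional, so $J_\Psi(\hat x)=J_0(\hat x)$, and Proposition 1 applies.

If the box is tight, then $P=\emptyset$. If $D$ is injective, then $\mathcal M_\pi$ is a singleton, and item 3 with $I=\{n\}$ gives $|\hat x_n|>\alpha_n$ for $n\in P$. In both cases the penalty is locally constant in $x_P$. Item 2 then gives, for some $c_0>0$ and all small feasible displacements $h$,

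$$
J_\Psi(\hat x+h)-J_\Psi(\hat x)\ge\big[\Phi(\hat x+h)-\Phi(\hat x)-\langle g,h\rangle\big]+c_0\|h_E\|_1 .
$$

In both cases the right-hand side is positive for $h\neq0$. ∎

### D. Proof of Theorem 5

Since $\rho L<1$, each step decreases $J_\Psi$ by at least $\frac12(\rho^{-1}-L)\|x^{k+1}-x^k\|^2$. The cluster set is therefore connected and consists of critical points. Under either hypothesis, a pattern and a root determine the critical point. So the critical points are countable, and $x^k\to\bar x$.

Assume that no coordinate has $|\bar x_n|=u$ and $\partial_n\Phi(\bar x)=0$. For a tight box this follows from (3). Let $\pi$ be the pattern of $\bar x$, and put $I=\{n\in P:|\bar x_n|<u\}$ and $S=C\cup I$.

The iterate $x^{k+1}$ satisfies (3) with weights $\omega(|x^{k+1}|)$ and with the gradient replaced by $(x^{k+1}-p^k)/\rho$. This vector tends to $\nabla\Phi(\bar x)$. As in Step 2, the coordinates outside $S$ are eventually constant. As in Step 5, $|\bar x_I|>\alpha_I$.

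We now adapt Step 4 to show that $C=\emptyset$. At a fractional coordinate,

$$
|p_n^{k-1}|=|x_n^k|+\rho\,\omega_n(|x_n^k|). \tag{12}
$$

Uniqueness of the proximal point, (R1) and (12) give the following replacement for (L). If $T\ge1$, two distinct points of a line in $\mathcal A(n,j,T)$ have the same iterates before time $T$, and their iterates $x^T$ differ by a nonzero multiple of $e_n$.

*(a)* Let $T\ge1$. If $|x_n^{T+1}|=|x_n^k|\in(0,\eta_n)$ with $k\le T$, then $|p_n^T|=|x_n^k|+\rho\,\omega_n(|x_n^k|)$. The right-hand side is constant on the line within $\mathcal A(n,j,T)$, by (R1) if $k<T$ and by (12) if $k=T$. Since $\rho L<1$, the quantity $p_n^T$ is strictly increasing in $x_n^T$. So at most two points of the line qualify for each $k$.

*(b)* Choose $T_m$, $n$ and $T$ as before, and put $z=(|x_m^{T_m}|)_{m\in C}$. If $T=0$, then $z$ is deterministic and the earlier argument applies. If $T\ge1$, equations (6) and (12) give

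$$
z_n-\rho\,\partial_n\phi_\pi(z)=|p_n^{T-1}|.
$$

Only $z_n$ varies along the line, and the left-hand side is strictly increasing in $z_n$ by Lemma 7. So at most one point qualifies.

*(c)* Let $\hat H=\nabla^2_{SS}\Phi(\bar x)$, and let $\hat\Gamma$ be $\Gamma$ extended by zero on $I$. The active bounds in $P$ have nonzero multipliers. Hence the Schur complement of $\hat H_{II}$ in $\hat H$ equals $H$, up to conjugation by the signs $s$. It follows that $\hat\Gamma-\hat H$ is invertible.

Apply Lemma 8 with $U=\mathrm{Id}-\rho\hat\Gamma$ and $V=\mathrm{Id}-\rho\hat H$. Consider two orbits as in Step 4(c), staying in a sufficiently small ball around $\bar x$ from time $T$ on. Subtracting their proximal optimality conditions shows that $d^k=x_S^k-\tilde x_S^k$ satisfies the hypothesis of the lemma for all $k\ge T$. Since $d^T$ is a nonzero multiple of $e_n$, we have $q(d^T)\ge\rho\varepsilon\|d^T\|^2>0$. This again contradicts $d^k\to0$.

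Thus $C=\emptyset$ almost surely. Proposition 1 and the last paragraph of Step 5 finish the proof. ∎

### E. Proof of Theorem 6

We may assume that the column norms are distinct, that $\alpha_n\ne u$ for all $n$, and that $A$ is in *general position*, meaning that every set of at most $M$ columns is independent. We may also assume that $x^0$ is not a fractional critical point, since this would confine $y$ to a hyperplane.

**Step 1: critical points.** Let $x$ be a critical point that is basic or fractional. Let $S$ be its set of free coordinates, $C\subseteq S$ its set of fractional coordinates, and $I=S\setminus C$. Put $y'=y-A_{S^c}x_{S^c}$ and $r=y'-A_Sx_S$. By (3), $A_I^Tr=0$. If $C\ne\emptyset$, then $r\ne0$, so $|I|<M$. In all cases, $A_I$ is injective.

Let $\hat\Gamma$ be the diagonal matrix with entries $\|a_n\|^2$ on $C$ and zero on $I$. Let $\hat\kappa$ have entries $\operatorname{sign}(x_n)\kappa_n$ on $C$ and zero on $I$. Then

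$$
Kx_S=A_S^Ty'-\hat\kappa,\qquad K:=A_S^TA_S-\hat\Gamma. \tag{13}
$$

Fix $S$, $C$, the signs and $x_{S^c}$, for which there are finitely many choices. The change of variables $(A,y)\mapsto(A,y')$ preserves Lebesgue measure.

If $S=C$ is a singleton, then $K=0$, and (13) holds only on a null set. Otherwise, $\det K$ is a nonzero polynomial in $A$, as the following cases show.

- If $C=\emptyset$, then $K$ is a positive definite Gram matrix.
- If $|C|=1$ and $I\ne\emptyset$, the Schur complement of $K_{II}$ is nonzero whenever the column in $C$ is not orthogonal to the range of $A_I$.
- If $|C|\ge2$, take all columns in $C$ equal to one unit vector orthogonal to that range. The Schur complement is $\mathbf 1\mathbf 1^T-\mathrm{Id}$, which is invertible.

So, almost everywhere, there are finitely many such critical points, and each has an invertible $K$.

For $n\in I$, the coordinate $x_n$ is affine in $y'$, with gradient $A_SK^{-1}e_n$. This gradient is nonzero. Otherwise $v=K^{-1}e_n$ would satisfy $e_n=-\hat\Gamma v$, although $\hat\Gamma_{nn}=0$. Thus $|x_n|\neq\alpha_n$ almost everywhere.

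For $n\notin S$, the residual $r$ does not depend on $a_n$ once $y'$ is fixed, while $\omega_n(|x_n|)$ depends only on $\|a_n\|$. Integrating over spheres, which uses $M\ge2$, we find that almost everywhere

$$
|\partial_n\Phi(x)|=|\langle a_n,r\rangle|\ne\omega_n(|x_n|),\quad\text{unless }r=0\text{ and }\omega_n(|x_n|)=0. \tag{14}
$$

**Step 2: the final recursion.** For IRL1, we may discard the case of an immediate stop at $x^0$. All cluster points are then basic and critical. As in Step 1 of Appendix C, they share their weights, residual and pattern. By (14), the coordinates in $E$ are eventually constant. Every cluster point has $|x_P|>\alpha_P$, so the weights on $P$ eventually vanish. If $C=\emptyset$, the algorithm stops and Proposition 1 applies.

If $C\ne\emptyset$, then $r\neq0$. By (3) and (14), the free set of every cluster point is $S=\{n:|g_n|=\bar w_n\}$, and its coordinates outside $S$ are determined by $g$ and $\bar w$. Since $A_S$ is injective, the iterates converge.

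For FBS, the criterion is semialgebraic, the iterates are bounded, and $\rho\|A\|^2<1$. Under these conditions they converge to a critical point [5].

For both methods, it remains to exclude a fractional limit. In that case, (14) shows that the coordinates outside $S$ are eventually constant. Put $R^k=Kx_S^k-A_S^Ty'+\hat\kappa$. For all large $k$,

$$
x_S^{k+1}=x_S^k-U^{-1}R^k,
$$

where $U=A_S^TA_S$ for IRL1 and $U=\rho^{-1}\mathrm{Id}-\hat\Gamma$ for FBS. In both cases $U\succ0$.

The matrix $K$ is invertible and has a zero diagonal entry, so it has a negative eigenvalue. Hence $U^{-1}Kv=-\mu v$ for some $\mu>0$ and $v\ne0$, which we choose independently of $y$. Then $\langle v,R^{k+1}\rangle=(1+\mu)\langle v,R^k\rangle$. Since $R^k\to0$, we conclude that

$$
\langle v,R^T\rangle=0\qquad\text{for all large }T. \tag{15}
$$

**Step 3: equation (15) holds only on a null set.** Fix $T$ and the *itinerary* up to time $T$. By this we mean, for each $k\le T$ and each $n$, the sign of $x_n^k$, whether $|x_n^k|=u$, and whether $|x_n^k|<\alpha_n$. There are countably many choices.

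Along a fixed itinerary, the optimality equations express $x_S^T$ as an affine function $\Lambda y+\ell$ of $y$. Thus (15) is an affine equation in $y$, with gradient $Zv$, where

$$
Z=\Lambda^TK-A_S .
$$

We show that this equation is nontrivial for almost all values of the other parameters.

*IRL1.* The matrix $\Lambda$ is a rational function of $A$, defined at every matrix in general position. For large $T$, the entries of $R^T$ on $I$ vanish, because the corresponding weights do. Also $v_C\ne0$, since $\langle v,Kv\rangle<0$ and $K_{II}\succ0$. So it suffices to prove that the columns $Z_C$ are independent for almost every $A$.

Evaluate the rational function $\det(Z_C^TZ_C)$ at a matrix in general position whose columns in $S$ are orthonormal. Such a matrix exists because $|S|\le M$, and it need not realize the itinerary. There $Ke_n=0$ for $n\in C$, so $Z_C=-A_C$ and the determinant equals one. The rational function is therefore nonzero almost everywhere.

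*FBS.* Fix $A$. The matrix $\Lambda$ is rational in $\rho$ and vanishes at $\rho=0$. The vector $v$ is an eigenvector of $W=(\mathrm{Id}-\rho\hat\Gamma)^{-1}K$. If $Zv=0$, then the matrix obtained by stacking $Z,ZW,\dots,ZW^{|S|-1}$ is not injective.

At $\rho=0$, the kernel of this stacked matrix is a $K$-invariant subspace of $\ker A_S$. If it were nonzero, it would contain an eigenvector of $K$, which would also be an eigenvector of $\hat\Gamma$. Since the column norms are distinct, that vector would be a multiple of a coordinate vector or supported in $I$. Neither can lie in $\ker A_S$. The stacked matrix is thus injective at $\rho=0$, and hence for all but finitely many $\rho$.

For both methods and almost every choice of the other parameters, the exceptional observations $y$ therefore lie in countably many hyperplanes. Fubini's theorem and Proposition 1 complete the proof. ∎
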